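# A short proof of global convergence for a modified conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu proved that a modified Liu–Storey conjugate gradient method with the strong Wolfe line search satisfies $\liminf\|g_k\|=0$ when the initial level set is bounded, the gradient is Lipschitz continuous near that set, and the parameters satisfy $2\sigma<\lambda<1$. We give a short, self-contained proof under the same hypotheses. The usual analysis of blocks of iterations is replaced by a one-step inequality for a single scalar potential.

**MSC:** 90C26; 90C30; 65K05

**Keywords:** unconstrained optimization; conjugate gradient method; potential function; global convergence

## 1 Introduction

Nonlinear conjugate gradient methods take only a few lines to describe, but their convergence proofs for non-convex functions can be long. This paper shortens the proof for the method of Wu [1].

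The problem to be solved is

$$\min_{x\in R^n} f(x), \tag{1.1}$$

with $f:R^n\to R$ continuously differentiable. Write $g=\nabla f$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method takes steps

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\quad \alpha_k>0, \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.3}$$

Two classical choices of the parameter, surveyed in [2], are those of Polak–Ribière–Polyak (PRP) and Liu–Storey (LS):

$$\beta_{k+1}^{\mathrm{PRP}}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{\|g_k\|^2},\qquad \beta_{k+1}^{\mathrm{LS}}=\frac{g_{k+1}^T(g_{k+1}-g_k)}{-g_k^Td_k}.$$

Gilbert and Nocedal [3] gave the standard analysis of nonnegative parameters of this type. Their idea is that, if the gradients stay away from zero, the unit directions $u_k=d_k/\|d_k\|$ turn slowly, so a bounded sequence of iterates cannot take long steps often. They reach a contradiction by counting long steps in blocks of iterations. Wu [1] follows this route, quoting its two main lemmas from other sources, and the same scheme is still in use (see [4]). The shortest earlier argument we know that adapts to Wu's method is that of Hager and Zhang [5]. They use a bound $|\beta_{k+1}|\le C\|s_k\|$ and replace the counting by the arithmetic–geometric mean inequality. Their proof still needs blocks, and an expansion of the bound on $\|d_k\|^2$ into a sum of products.

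We keep the slow turning from [3] and the linear bound from [5], and combine them through the potential

$$\Phi_k=\ln\|d_k\|-C\,x_k^Tu_k .$$

If convergence fails, then $\|d_k\|\to\infty$ and hence $\Phi_k\to+\infty$. Yet a one-step calculation shows that $\Phi_k$ eventually decreases. We have not found this potential in the literature.

Section 2 recalls the algorithm and derives two elementary estimates. Section 3 proves the theorem. No cited result is used in these proofs. Section 4 compares the argument with the earlier ones.

## 2 The algorithm

Wei, Yao and Liu [6] made the PRP numerator nonnegative by rescaling the old gradient to the length of the new one. Wu [1] combined their numerator with a modified LS denominator:

$$\beta_{k+1}=\frac{g_{k+1}^T(g_{k+1}-t_{k+1}g_k)}{\lambda a_k+(1-\lambda)\max\{0,g_{k+1}^Td_k\}},\qquad t_{k+1}=\frac{\|g_{k+1}\|}{\|g_k\|},\quad a_k=-g_k^Td_k. \tag{2.1}$$

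As in [1], this formula comes with the requirement $2\sigma<\lambda<1$, where $\sigma$ is the line search constant below. The algorithm in [1] takes $\lambda=0.8$; we allow every admissible value.

**Algorithm 2.1** (Wu [1])

Step 0: Choose $x_1\in R^n$, $\varepsilon\ge0$, $0<\delta<\sigma$ and $2\sigma<\lambda<1$. Put $k=1$.

Step 1: Stop if $\|g_k\|\le\varepsilon$. Otherwise form $d_k$ from (1.3) and (2.1).

Step 2: Find $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies the strong Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge\delta\alpha_ka_k, \tag{2.2}$$

$$|g_{k+1}^Td_k|\le\sigma a_k. \tag{2.3}$$

Step 3: Increase $k$ by one and return to Step 1.

From now on we consider a run that does not stop, so $g_k\ne0$ for all $k$. The estimates in the next lemma, the first of which is the sufficient descent condition, come from [1]. We prove them in full.

**Lemma 2.1** *Put $c=1-2\sigma/\lambda>0$. For every $k\ge1$, Algorithm 2.1 gives*

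$$a_k\ge c\|g_k\|^2,\qquad 0\le\beta_{k+1}\le\frac{2\|g_{k+1}\|\,\|g_{k+1}-g_k\|}{\lambda a_k}. \tag{2.4}$$

*Proof* Let $N_k$ be the numerator in (2.1). We have $\|t_{k+1}g_k\|=\|g_{k+1}\|$ and $\|g_k-t_{k+1}g_k\|=\big|\|g_k\|-\|g_{k+1}\|\big|\le\|g_{k+1}-g_k\|$. The Cauchy–Schwarz and triangle inequalities therefore give

$$0\le N_k\le2\|g_{k+1}\|^2,\qquad N_k\le2\|g_{k+1}\|\,\|g_{k+1}-g_k\|.$$

Now $a_1=\|g_1\|^2>0$. If $a_k>0$, then $0\le\beta_{k+1}\le N_k/(\lambda a_k)$, and (1.3) and (2.3) yield

$$a_{k+1}=\|g_{k+1}\|^2-\beta_{k+1}g_{k+1}^Td_k\ge\|g_{k+1}\|^2-\frac{\sigma N_k}{\lambda}\ge c\|g_{k+1}\|^2>0.$$

Both claims follow by induction. □

## 3 Global convergence of Algorithm 2.1

The hypotheses on $f$ are those of [1].

**Assumption (H)**

(i) The set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

(ii) There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

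The new step is the following lemma. It concerns only the recurrences, and involves neither $f$ nor the line search.

**Lemma 3.1** *Let $\{x_k\}$ and $\{g_k\}$ be bounded sequences in $R^n$. Suppose that (1.2) and (1.3) hold and that, for some constant $C>0$,*

$$0\le\beta_{k+1}\le\tfrac12+C\|s_k\|\quad\text{for all }k. \tag{3.1}$$

*Then $\|d_k\|$ does not tend to infinity.*

*Proof* Suppose that $\|d_k\|\to\infty$. For large $k$ put $u_k=d_k/\|d_k\|$ and $\rho_k=\|d_{k+1}\|/\|d_k\|$. Dividing (1.3) by $\|d_{k+1}\|$ gives

$$u_{k+1}=(\beta_{k+1}/\rho_k)\,u_k+o(1).$$

Taking norms shows that the nonnegative factor $\beta_{k+1}/\rho_k$ tends to $1$, so $u_{k+1}-u_k\to0$. Since $\{x_k\}$ is bounded,

$$x_{k+1}^Tu_{k+1}-x_k^Tu_k=s_k^Tu_k+x_{k+1}^T(u_{k+1}-u_k)=\|s_k\|+o(1). \tag{3.2}$$

Also, by (1.3) and (3.1),

$$\ln\rho_k\le\rho_k-1\le\beta_{k+1}+\frac{\|g_{k+1}\|}{\|d_k\|}-1\le C\|s_k\|-\tfrac12+o(1). \tag{3.3}$$

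Subtracting $C$ times (3.2) from (3.3), we see that $\Phi_k=\ln\|d_k\|-Cx_k^Tu_k$ satisfies

$$\Phi_{k+1}-\Phi_k\le-\tfrac12+o(1).$$

Thus $\Phi_k$ eventually decreases. But $\ln\|d_k\|\to+\infty$ and $x_k^Tu_k$ is bounded, so $\Phi_k\to+\infty$. This is a contradiction. □

**Theorem 3.1** *Under Assumption* (H), *every run of Algorithm 2.1 that does not stop satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* Otherwise $\inf_k\|g_k\|>0$, and (2.4) gives a constant $a>0$ with $a_k\ge a$ for all $k$. By (2.2), $f(x_k)$ decreases, so the iterates lie in the compact set $\Omega$. Hence $f(x_k)$ converges, and $\|g_k\|\le G$ for some $G$. By (2.4) and (H)(ii),

$$0\le\beta_{k+1}\le\frac{2GL}{\lambda a}\|s_k\|, \tag{3.4}$$

so Lemma 3.1 applies. On the other hand, (2.2) gives $\delta a\alpha_k\le f(x_k)-f(x_{k+1})\to0$, so $\alpha_k\to0$. By (2.3) and (H)(ii),

$$(1-\sigma)a\le(g_{k+1}-g_k)^Td_k\le L\alpha_k\|d_k\|^2. \tag{3.5}$$

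Therefore $\|d_k\|\to\infty$, contrary to Lemma 3.1. □

This is Theorem 3.1 of [1], and its proof is now complete. The term $\frac12$ in (3.1) was not needed above, but it yields two extensions.

**Remark 3.1** Property $(*)$ of [3] requires that, when $\|g_k\|$ is bounded above and away from zero, there are $b>1$ and $\tau>0$ such that $|\beta_{k+1}|\le b$ always, and $|\beta_{k+1}|\le1/(2b)$ whenever $\|s_k\|\le\tau$. For nonnegative parameters this implies (3.1) with $C=b/\tau$. Using this in place of (3.4), we recover the Gilbert–Nocedal theorem for Wolfe line searches: under Assumption (H), any method (1.2)–(1.3) with Wolfe steps, $\beta_k\ge0$, sufficient descent and Property $(*)$ satisfies $\liminf\|g_k\|=0$.

**Remark 3.2** For continuously differentiable $f$, Theorem 3.1 remains true without (H)(ii), which was used only in (3.4) and (3.5). Indeed, (2.4) gives $\beta_{k+1}\le K\|g_{k+1}-g_k\|\le 2GK$ with $K=2G/(\lambda a)$. Since $g$ is uniformly continuous on $\Omega$, there is $\tau>0$ such that $\beta_{k+1}\le\frac12$ whenever $\|s_k\|\le\tau$. So (3.1) holds with $C=2GK/\tau$. If $d_k$ were bounded along a subsequence, then $s_k=\alpha_kd_k\to0$ and $(g_{k+1}-g_k)^Td_k\to0$ along it, contrary to the first inequality in (3.5). Thus $\|d_k\|\to\infty$, and Lemma 3.1 gives the same contradiction.

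## 4 Comparison with earlier proofs

Since the algorithm is unchanged, we refer to [1] for numerical results and compare the proofs instead. Each proof starts from sufficient descent and an elementary bound on $\beta_k$. Table 1 lists what it needs after that.

**Table 1 Ingredients of the convergence proofs**

| Ingredient | Gilbert–Nocedal [3], Wu [1] | Hager–Zhang [5] | Section 3 |
|---|---|---|---|
| Consequence of the line search | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\sum\lVert d_k\rVert^{-2}<\infty$ | $\lVert d_k\rVert\to\infty$ |
| Turning of directions | $\sum\lVert u_{k+1}-u_k\rVert^2<\infty$ | $\sum\lVert u_{k+1}-u_k\rVert^2<\infty$ | $u_{k+1}-u_k\to0$ |
| Use of bounded iterates | path length over a block | path length over a block | identity (3.2) |
| Growth of $\lVert d_k\rVert$ | sums of products, counting long steps | sums of products, mean inequality | inequality (3.3) |
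| Choice of a block length | needed | needed | none |

Inequality (3.5) is the classical estimate behind Zoutendijk's condition [7], but we do not need the condition itself. The inequality $\ln\rho\le\rho-1$ does in one step what the mean inequality does over a block in [5].

One might hope to avoid Lemma 3.1 as well, by using (H)(i) only to bound $f$ and $g$. The following example shows that this is impossible.

**Example 4.1** In $R^3$, take $x_1=0$, a unit vector $g_1$, and $d_1=-g_1$. Recursively choose a unit vector $g_{k+1}$ orthogonal to $g_k$ and $d_k$, and put $d_{k+1}=-g_{k+1}+d_k/\lambda$. Then $a_k=1$, formula (2.1) gives $\beta_{k+1}=1/\lambda$, and $\|d_k\|\ge\lambda^{1-k}$.

Choose $\alpha_k>0$ so that $\|s_k\|\le2k+1$ and $x_{k+1}$ is at distance at least $1$ from $x_1,\dots,x_k$. This is possible because each of these $k$ points excludes an interval of step lengths of length at most $2$. Since $\alpha_k\le(2k+1)\lambda^{k-1}$, the numbers $f_k=\sum_{j\ge k}\alpha_j$ are finite and bounded. Let $\varphi$ be a $C^\infty$ function that equals $1$ near the origin and vanishes for $\|x\|\ge\frac13$, and put

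$$f(x)=\sum_{k\ge1}\varphi(x-x_k)\big(f_k+g_k^T(x-x_k)\big).$$

The supports are uniformly separated, so $f$ is smooth and bounded, with bounded gradient and Hessian. Moreover $\nabla f(x_k)=g_k$, $f(x_k)-f(x_{k+1})=\alpha_k$ and $g_{k+1}^Td_k=0$, so (2.2) and (2.3) hold. With $\varepsilon=0$, this is a run of Algorithm 2.1 in which $\|g_k\|=1$ for all $k$.
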